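# A short proof of the oracle reduction for the data-driven Wasserstein distributionally robust binary problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a 0-1 program with $n$ variables and an uncertain linear cost. Its Wasserstein distributionally robust counterpart minimizes the worst expected cost over a ball of radius $\varepsilon$ around an empirical distribution, with transport measured in the $p$-norm. Kim, Watel, Faye and Hervet showed that $n+1$ calls to an $\alpha$-approximation algorithm for the original program give an $\alpha$-approximation for the counterpart.

We give a shorter, self-contained proof, for rational samples and unrestricted support ($\mathbb R^n$ or $\mathbb R^n_+$). The curvature and rounding estimates of the original proof are replaced by one observation: the cost lines of two solutions can cross only on a known rational grid. The ratio and the number of calls hold for all real $\varepsilon>0$ and all $p\in(0,+\infty]$. The reduction is polynomial on a Turing machine when the fixed parameters are rational ($p=+\infty$ allowed). More generally, it is polynomial whenever two robust costs can be compared in polynomial time, a condition that is necessary for $\alpha=1$.

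**Keywords:** distributionally robust optimization, Wasserstein distance, computational complexity, approximability

## 1 Introduction

When costs are uncertain, stochastic optimization averages them over one distribution, while robust optimization guards against the worst scenario. Distributionally robust optimization (DRO) guards against the worst distribution in a given family. In data-driven Wasserstein DRO (WDRO), this family is a ball around the empirical distribution of a sample. For a binary problem with unrestricted support, the effect is to add to the average cost a concave penalty on the number of chosen items.

**Example 1.** A courier has two routes. The first has one road and average duration $5$. The second has two roads and average duration $4$. For $p=2$ and $\varepsilon=2$, their robust costs are $5+2$ and $4+2\sqrt2$. Charging a toll $t$ per road instead gives the linear costs $5+t$ and $4+2t$. For $t=2\sqrt2-2$, these are the robust costs minus a common constant. This toll is irrational, so an algorithm for rational costs cannot use it. However, the ranking of the routes changes only at $t=1$, so it is enough to know that the toll lies in $[0,1]$.

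In [6, Theorem 4.1], Kim, Watel, Faye and Hervet show that the WDRO counterpart keeps the approximation ratio $\alpha$ of the original problem, using $n+1$ calls to a black box algorithm. Theirs is the only proof of this statement that we know. It replaces the penalty by lines with rounded slopes. Lower bounds on the first and second differences of $k\mapsto k^{1/q}$, where $1/p+1/q=1$, show that the rounded lines still lie above the penalty (their Lemmas 4.2 and 4.3, written for integer $q$). A further lemma identifies the optimal values, $p=1$ is treated separately, and radicals are compared by citing [3].

The linearization itself is older. In [1], Bertsimas and Sim obtain a ratio-preserving reduction for budgeted uncertainty. In [2], they minimize a linear cost plus a concave term through supporting lines. That argument is short, but it calls an exact algorithm on costs that are irrational in general. In [8] and [4], an $\alpha$-approximation is called on a grid of parameters for more general problems, and the resulting ratio is $(1+\delta)\alpha$ for a chosen $\delta>0$. In [5], the WDRO problem is solved by adding a cardinality constraint, which requires a stronger black box.

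In this paper, we prove the theorem of [6], under the assumptions of Section 2, without estimating any slope error. We keep the exact, irrational slope and call the black box at the two grid points around it. The two answers cannot change order between these points. One of them is therefore $\alpha$-approximate at both ends, and hence at the exact slope. This is Lemma 4.2. It treats every $p$ alike, and the correctness proof then takes one chain of inequalities.

The other ingredients are known, and we prove them here. The reformulation is in [6] and, for $p\ge1$, follows from [10]. The supporting-line inequality follows [1, 2]. The spacing of breakpoints is familiar from ratio optimization [7]. Using only every second subproblem appears in [9] for budgeted uncertainty. The comparison of radicals is Liouville's classical argument.

Section 2 fixes the model. Section 3 removes the probabilities from the objective. Section 4 gives the algorithm and proves the theorem.

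## 2 Definition of the framework

### 2.1 The nominal problem

An instance of Pb asks to minimize $cx$ over a nonempty set
$$X=\{x\in\{0,1\}^n: Ax\le b\}.$$
The data are rational. The admissible cost vectors are either all of $\mathbb Q^n$ or all of $\mathbb Q^n_+$. We write $|x|=\sum_i x_i$, and $\mathbf 1$ for the all-ones vector.

Let $\alpha\ge1$; it may depend on $(A,b)$. An *$\alpha$-approximation* $\mathcal A$ returns, for each admissible $c$, a point $\mathcal A(c)\in X$ such that
$$c\,\mathcal A(c)\le\alpha\, cy\qquad\text{for all }y\in X.$$
Exact algorithms are the case $\alpha=1$.

### 2.2 Data-driven Wasserstein DRO

Fix $p\in(0,+\infty]$ and $\varepsilon>0$. The support $\Xi$ is $\mathbb R^n$ or $\mathbb R^n_+$. We are given $N$ admissible cost vectors in $\Xi$. Let $\widehat P_N$ be their empirical distribution. From now on, $c$ denotes their mean.

**Definition 1.** For distributions $P,Q$ on $\Xi$, let
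$$W_p(P,Q)=\inf_\Pi\int\|\xi'-\xi\|_p\,\Pi(d\xi,d\xi'),$$
where $\Pi$ ranges over the distributions with marginals $P$ and $Q$. For $p<1$ we keep the formula $\|v\|_p=(\sum_i|v_i|^p)^{1/p}$.

**Definition 2.** The problem $(p,\varepsilon)$-WDRO-Pb asks to minimize over $X$ the function
$$F(x)=\sup\{\mathbb E_Q[\xi x]: W_p(\widehat P_N,Q)\le\varepsilon\}.$$

The assumption on $\Xi$ is implicit in [6], whose Lemma 3.2 translates the samples without leaving the support.

### 2.3 Computing with the parameters

Put $s=\max(0,1-1/p)\in[0,1]$ and define
$$\varphi(0)=0,\qquad \varphi(k)=\varepsilon k^s\quad(k=1,2,\dots).$$
The increments $\varphi(k+1)-\varphi(k)$ are nonincreasing and lie in $[0,\varepsilon]$.

**Definition 3.** Given integers $i,j\ge0$ and a rational $r$, a *comparison* returns a true statement among
$$\varphi(j)-\varphi(i)\le r\qquad\text{and}\qquad\varphi(j)-\varphi(i)\ge r.$$
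It takes *polynomial time* if its time is polynomial in $i$, $j$ and the bit size of $r$.

Comparisons are the only operations in which our algorithm meets irrational numbers. In a real-arithmetic model with powers, they take constant time for all $p$ and $\varepsilon$. Lemma 4.1 and Remark 1 deal with Turing machines.

## 3 Reformulation

**Theorem 3.1.** *For every $x\in\{0,1\}^n$, we have $F(x)=cx+\varphi(|x|)$.*

*Proof.* The case $x=0$ is clear, so let $k=|x|\ge1$. Every vector $v$ satisfies $|vx|\le k^s\|v\|_p$. This is Hölder's inequality if $p\ge1$, and follows from $\|v\|_1\le\|v\|_p$ if $p<1$. Let $Q$ be in the ball. Put $v=\xi'-\xi$, integrate against $\Pi$, and take the infimum over $\Pi$. This gives
$$\mathbb E_Q[\xi x]-cx\le k^s\,W_p(\widehat P_N,Q)\le\varphi(k).$$

For equality, translate every sample by $\Delta=\varepsilon k^{-1/p}x$ if $p\ge1$, and by $\Delta=\varepsilon e_i$ for some $i$ with $x_i=1$ if $p<1$. Since $\Delta\ge0$ and $\|\Delta\|_p=\varepsilon$, the translated distribution is in the ball. Its expected cost is $cx+\Delta x=cx+\varphi(k)$. ∎

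## 4 Main algorithm

Let $R$ be the product of the denominators of the entries of $c$, and let $D=R\cdot n!$. The integer $D$ has polynomial bit size.

> **Algorithm 1.**
>
> 1. Set $S=\{0\}$ if $0\in X$, and $S=\emptyset$ otherwise.
> 2. For each odd $k\in\{1,\dots,n\}$:
>    - find by bisection an integer $m\ge0$ with $\frac mD\le\varphi(k+1)-\varphi(k)\le\frac{m+1}D$;
>    - add $\mathcal A\big(c+\frac mD\mathbf 1\big)$ and $\mathcal A\big(c+\frac{m+1}D\mathbf 1\big)$ to $S$.
> 3. Return a point of $S$ that minimizes $F$.

We first bound the cost of a comparison.

**Lemma 4.1.** *If $\varepsilon$ is rational and $p$ is rational or infinite, comparisons take polynomial time on a Turing machine.*

*Proof.* Let $d$ be the denominator of $s$, which is a constant. Let $E\ge1$ be a common denominator of $r$ and $\varepsilon$. We need the sign of
$$\gamma=U-V-Er,\qquad\text{where }U=E\varphi(j),\quad V=E\varphi(i).$$
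Both $U^d$ and $V^d$ are integers. So $\gamma$ is an algebraic integer of degree at most $d^2$, and each of its conjugates has modulus at most
$$U+V+E|r|\le H:=E\varepsilon(i+j)+E|r|+1.$$
Put $M=H^{d^2}$, an integer. If $\gamma\ne0$, the product of its conjugates is a nonzero integer, so $|M\gamma|\ge1$.

The integer $\lfloor MU\rfloor-\lfloor MV\rfloor-MEr$ differs from $M\gamma$ by less than $1$. It therefore has the sign of $\gamma$, and it vanishes if $\gamma=0$. The two floors are found by bisection, as integer $d$-th roots of the integers $(MU)^d$ and $(MV)^d$, which have polynomial bit size. ∎

Correctness rests on the next lemma. To each solution $x$ we attach the line
$$L_x(t)=(c+t\mathbf 1)x=cx+t|x|.$$

**Lemma 4.2.** *Let $u=m/D$ and $v=(m+1)/D$, where $m\ge0$ is an integer. One of the points $x'=\mathcal A(c+u\mathbf 1)$ and $x''=\mathcal A(c+v\mathbf 1)$, call it $x$, satisfies*
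$$L_x(t)\le\alpha L_y(t)\qquad\text{for all }t\in[u,v]\text{ and }y\in X.$$

*Proof.* The lines $L_{x'}$ and $L_{x''}$ either have the same slope or meet only at
$$t=\frac{cx'-cx''}{|x''|-|x'|}.$$
This number is a multiple of $1/D$, because the numerator is a multiple of $1/R$ and the denominator divides $n!$. So the lines do not cross strictly between $u$ and $v$, and one of them, $L_x$, is the lower one on all of $[u,v]$. Then
$$L_x(u)\le L_{x'}(u)\le\alpha L_y(u)\qquad\text{and}\qquad L_x(v)\le L_{x''}(v)\le\alpha L_y(v).$$
An inequality between affine functions that holds at $u$ and at $v$ holds on $[u,v]$. ∎

**Theorem 4.1.** *In the setting of Section 2, let $p\in(0,+\infty]$ and $\varepsilon>0$, and let $\mathcal A$ be an $\alpha$-approximation for Pb. Algorithm 1 returns an $\alpha$-approximate solution of $(p,\varepsilon)$-WDRO-Pb. It makes at most $n+1$ calls to $\mathcal A$ and polynomially many comparisons, all on inputs of polynomial size, and its remaining work is polynomial.*

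*Hence, if Pb is $\alpha$-approximable in polynomial time, so is $(p,\varepsilon)$-WDRO-Pb whenever comparisons take polynomial time. On a Turing machine, this includes every rational $\varepsilon$ with every rational or infinite $p$.*

*Proof.* Let $y$ minimize $F$ over $X$. It suffices to find $x\in S$ with $F(x)\le\alpha F(y)$. If $y=0$, take $x=0$.

Otherwise $|y|\in\{k,k+1\}$ for some odd $k\le n$. Let $j\mapsto\lambda j+\beta$ be the line that agrees with $\varphi$ at $k$ and $k+1$, so that $\lambda=\varphi(k+1)-\varphi(k)$. Since the increments of $\varphi$ are nonincreasing, $\varphi(j)\le\lambda j+\beta$ for every integer $j\ge0$. Taking $j=0$ gives $\beta\ge0$. Lemma 4.2, applied to iteration $k$, gives $x\in S$ with $L_x(\lambda)\le\alpha L_y(\lambda)$. By Theorem 3.1,
$$F(x)\le L_x(\lambda)+\beta\le\alpha\big(L_y(\lambda)+\beta\big)=\alpha F(y).$$

There are $2\lceil n/2\rceil\le n+1$ calls to $\mathcal A$, all on admissible costs of polynomial size. Each bisection runs over the integers from $0$ to $\lceil\varepsilon\rceil D$, and so uses polynomially many comparisons. In step 3, choosing the better of two points $x,x'$ is one comparison, of $\varphi(|x|)-\varphi(|x'|)$ with $cx'-cx$. The last assertion follows from Lemma 4.1. ∎

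**Remark 1.** The theorem in [6] is stated for arbitrary real parameters. On a Turing machine, Theorem 4.1 covers every pair $(p,\varepsilon)$ for which that statement is true, because its case $\alpha=1$ already forces comparisons to be polynomial.

To see this, we may assume $i<j$. Take $n=j$ and the constraints $x_1=\dots=x_i=1$ and $x_{i+1}=\dots=x_j$. There are two feasible points, of cardinalities $i$ and $j$, so Pb is trivially polynomial. With $\Xi=\mathbb R^n$ and the single sample $-re_j$, their robust costs are $\varphi(i)$ and $\varphi(j)-r$. Solving this WDRO instance performs the comparison. In particular, taking $i=0$ and $j=1$ shows that $\varepsilon$ must be computable.

**Remark 2.** If $\alpha=1$, then $\lceil n/2\rceil$ calls suffice. By the proof of Lemma 4.2, no two lines cross inside $(u,v)$. An optimal solution at the midpoint is thus optimal on all of $[u,v]$, and one call there replaces the two.

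## 5 Conclusion and perspectives

For unrestricted support and rational samples, the reduction of [6] follows from concavity and from the fact that two cost lines cross only on a grid. No estimate of the curvature of the penalty is needed. Indeed, Algorithm 1 and its correctness proof apply unchanged to any nondecreasing concave penalty $\varphi$ with $\varphi(0)=0$.

The price is that the costs passed to the black box carry $O(n\log n)$ extra bits from the factor $n!$, where the rounded slopes of [6] have $O(\log n)$ digits. This does not affect polynomiality, but a coarser grid would be preferable in practice. Bounded supports, studied in [5], fall outside Theorem 3.1, and it would be interesting to know for which of them the ratio is preserved.
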